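\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\newcommand{\sprod}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[lem]{Example}
\newtheorem{rem}[lem]{Remark}

\title{Exact Recovery Implies Stability with Constants of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

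\begin{document}
\maketitle

\begin{abstract}
Flinth proved that norm minimization is stable and robust when the kernel of the measurement map makes a positive angle with the descent cones of the norm. For polyhedral norms, he deduced that exact recovery implies stability. The deduction gives no information on the angle or on the constants.

We supply this information for every norm and every measurement map, assuming exact recovery of slightly more complex signals. For the $\ell_1$-norm, the group norm and the nuclear norm, exact recovery at sparsity or rank $s+k$ from $m$ measurements implies stability at level $s$ with constant $10m/(kq)$. Here $q$ is $1$, the group size, or the larger side of the matrix, respectively.

The order $m/(kq)$ is optimal. In particular, if nuclear norm minimization recovers all $q\times q$ matrices of rank at most $2s$ from $O(qs)$ measurements, then it is stable at rank $s$ with a constant independent of $q$, $s$ and the measurements. For sparse vectors, the corresponding statement fails by exactly a logarithm.
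\end{abstract}

\section{Introduction}

Let $x_0$ be an unknown element of a finite-dimensional Hilbert space $\calH$, and let $b=Ax_0\in\R^m$ be a vector of linear measurements. In compressed sensing, one compensates for a small $m$ by choosing a norm $f$ adapted to the structure of $x_0$ and solving
\begin{align}
 \min f(x) \text{ subject to } Ax=b. \tag{$\calP_f$}
\end{align}
The extreme points of the unit ball of $f$ are called \emph{atoms}. The signals one hopes to recover form the set $\Sigma_s$ of linear combinations of at most $s$ atoms \cite{CRPW}. For the $\ell_1$-norm these are the $s$-sparse vectors, and for the nuclear norm they are the matrices of rank at most $s$.

In practice, the data is $b=A\check x+e$, where $e$ is noise and $\check x$ is only close to a class $\calC$ of structured signals. One then solves
\begin{align}
 \min f(x) \text{ subject to } \norm{Ax-b}_2\le\epsilon. \tag{$\calP_f^\epsilon$}
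\end{align}

\subsection*{The Problem of Controlling the Constants}

The main theorem of Flinth \cite[Theorem 12]{Flinth} assumes the \emph{angular separation condition} ($ASC$): $\ker A$ makes an angle larger than some $\theta>0$ with the descent cone of $f$ at each point of $\calC$. It concludes that, if $\norm{e}_2\le\epsilon$, every solution $x^*$ of $(\calP_f^\epsilon)$ satisfies
\begin{align}\label{eq:flinth}
 \norm{x^*-\check x}\le\kappa_1\epsilon+\kappa_2\dist_f(\check x,\cone(\calC)).
\end{align}
Both constants grow like $1/\sin\theta$, and $\kappa_2$ also involves the condition number of $A$ and the equivalence constants between $f$ and the Hilbert norm. If the unit ball is a polytope, exact recovery of $\calC$ implies the $ASC$, and hence \eqref{eq:flinth} \cite[Corollary 15]{Flinth}. As Flinth points out, this leaves $\theta$, $\kappa_1$ and $\kappa_2$ uncontrolled. To bound them, he returns to restricted isometries and Gaussian matrices.

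We ask how large the constants can be if exact recovery is all that is known about $A$. If only $\calC$ itself is known to be recovered, they can be arbitrarily large (Example \ref{ex:nomargin}). We will see that one additional atom changes this.

\subsection*{Related Work and Contributions}

The qualitative theory is by now well developed. For the $\ell_1$-norm, uniqueness is equivalent to a linear error rate \cite{GHS}. Related implications for dictionaries and for nonconvex penalties are in \cite{CWW,LJG}. Fadili, Nghia and Tran \cite{FNT} showed that the usual sufficient conditions for a linear rate amount to sharpness of the minimum; see also \cite{RBA}. Nghia, Pham and Vo \cite{NPV} characterized the linear rate at a given signal for continuous convex regularizers, and showed that uniqueness does not suffice; see also \cite{NPVV}. In these results, the constants are either unspecified or expressed through further parameters of $A$.

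Explicit constants are known under stronger hypotheses, such as restricted isometry, or for random measurements \cite{FR,CP,KKRT}. Exact recovery does not imply restricted isometry, even after replacing $A$ by another matrix with the same kernel \cite{CCW}.

The works closest to ours trade sparsity for stability. Xu and Hassibi \cite{XH} and Xu and Tang \cite{XT} quantified this trade for $\ell_1$-minimization with large Gaussian matrices. For an arbitrary matrix, Chen and Gu \cite{CG} proved that the null space constant increases strictly with the sparsity, without estimating the increase. We know of no earlier bound that holds for all $A$ and is independent of the ambient dimension. We prove the following.

\begin{itemize}
\item For \emph{every} norm, suppose that the signals in $\calC$ remain recoverable when $k$ small atoms are added, and that their model subspaces are recoverable. Then \eqref{eq:flinth} holds with $\kappa_2=2\chi(m+1)/k$, where $\chi$ depends only on the norm and on $\calC$ (Theorem \ref{th:general}).
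\item For the $\ell_1$-, group and nuclear norms, exact recovery of $\Sigma_{s+k}$ implies \eqref{eq:flinth} on $\Sigma_s$ with
\[
 \kappa_2=\frac{10\,m}{kq}.
\]
This is our main result (Theorem \ref{th:main}). The constant is, up to a numerical factor, the number of measurements divided by the number of degrees of freedom given up.
\item Both bounds have the optimal order (Example \ref{ex:chi} and Theorem \ref{th:lower}). For the $\ell_1$-norm we find the exact constant (Proposition \ref{prop:l1}).
\end{itemize}
Both upper bounds come with explicit estimates for $\kappa_1$ and $\theta$, and neither requires the noise level to be known.

\subsection*{Notation}

The space $\calH$ is real, with norm $\norm{\cdot}$. We fix $\gamma_1,\gamma_2>0$ with $\gamma_1\norm{x}\le f(x)\le\gamma_2\norm{x}$, and put $\Gamma=\gamma_2/\gamma_1$. Distances in the norm $f$ are written $\dist_f$, and $\cone(\calC)=\set{\lambda x:\lambda>0,\ x\in\calC}$. The map $A:\calH\to\R^m$ is linear. To avoid trivialities, it is neither zero nor injective. Its smallest nonzero singular value is $\sigma_{\min}(A)$. On the range of $A$ we use the quotient norm
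\[
 \norm{y}_A=\min\set{f(x):Ax=y}\le\gamma_2\norm{y}_2/\sigma_{\min}(A).
\]

The descent cone $\calD(f,x_0)$ consists of all $h$ with $f(x_0+\lambda h)\le f(x_0)$ for some $\lambda>0$. The directional derivative $f'(x_0;\cdot)$ is sublinear, and for $c\in\R$,
\begin{align}\label{eq:deriv}
 f'(x_0;h)\le f(x_0+h)-f(x_0)\le f(h),\qquad f'(x_0;h+cx_0)=f'(x_0;h)+cf(x_0).
\end{align}

\section{From Exact Recovery to an Explicit Angle}

Our hypotheses use a weak form of exact recovery, in which ties are allowed.

\begin{defi}
A vector $x$ is \emph{minimal} if it solves $(\calP_f)$ for $b=Ax$, that is, if $f(x)\le f(x+v)$ for all $v\in\ker A$. A vector $x_0$ has \emph{margin} $k$ if, for each $u\in\Sigma_k$, the vector $x_0+\lambda u$ is minimal for all sufficiently small $\lambda>0$.
\end{defi}

Every solution of $(\calP_f^\epsilon)$ is minimal. If all elements of $\Sigma_{s+k}$ are minimal, then all elements of $\Sigma_s$ have margin $k$.

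\begin{defi}
For a nonempty set $\calC\subseteq\calH$, let $K(A,\calC)\in[1,\infty]$ be the infimum of all $K>0$ such that
\begin{align}\label{eq:sharp}
 f(v)\le K\big(f(x_0+v)-f(x_0)\big)\qquad\text{for all }x_0\in\calC,\ v\in\ker A.
\end{align}
Define $\theta(A,\calC)\in[0,\pi/2]$ by
\[
 \sin\theta(A,\calC)=\inf\set{\norm{v-h}: v\in\ker A,\ \norm{v}=1,\ x_0\in\calC,\ h\in\calD(f,x_0)}.
\]
\end{defi}

The $ASC$ holds on $\calC$ exactly when $\theta(A,\calC)>0$, and it then holds with every smaller angle. Inequality \eqref{eq:sharp} is a uniform sharp minimum condition. The next lemma shows that $K$ governs both the angle and the constants. Its arguments are standard; compare \cite{Flinth,FNT,RBA}, and \cite{Woj} for the use of the quotient norm.

\begin{lem}\label{lem:reduction}
Write $K=K(A,\calC)$ and $\theta=\theta(A,\calC)$.
\begin{enumerate}
\item[(i)] We have $1/(\Gamma K)\le\sin\theta\le\Gamma/K$.
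\item[(ii)] If $K<\infty$, then for every $\check x\in\calH$ and every minimal $x^*$,
\begin{align}\label{eq:error}
 f(x^*-\check x)\le 2K\dist_f(\check x,\cone(\calC))+(2K+1)\norm{A(x^*-\check x)}_A .
\end{align}
\item[(iii)] If $x^*$ solves $(\calP_f^\epsilon)$ with $b=A\check x+e$, then
$\norm{A(x^*-\check x)}_A\le\gamma_2(\epsilon+\norm{e}_2)/\sigma_{\min}(A)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $x_0\in\calC$ and $0\ne v\in\ker A$. Suppose that $K<\infty$. Applying \eqref{eq:sharp} to $\lambda v$ with $\lambda\downarrow0$ gives, for $h\in\calD(f,x_0)$,
\[
 \gamma_1\norm{v}/K\le f'(x_0;v)\le f'(x_0;h)+f(v-h)\le\gamma_2\norm{v-h}.
\]
This proves the first inequality.

Now suppose that $\theta>0$. Then $\Delta=f(x_0+v)-f(x_0)$ is positive. If $x_0\neq0$, the vector $x_1=x_0+\Delta x_0/f(x_0)$ satisfies $f(x_1)=f(x_0+v)$. Hence $v-\Delta x_0/f(x_0)$ lies in $\calD(f,x_1)=\calD(f,x_0)$, and $\norm{v}\sin\theta\le\Delta/\gamma_1$. Thus $f(v)\le\Gamma\Delta/\sin\theta$. This is also true for $x_0=0$, where $\Delta=f(v)$.

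(ii) By homogeneity, \eqref{eq:sharp} holds for all $x_0\in\cone(\calC)$. Fix such a point, and let $\delta=f(\check x-x_0)$. Write $x^*-\check x=v+r$ with $v\in\ker A$ and $f(r)=\norm{A(x^*-\check x)}_A$. Minimality gives $f(x^*)\le f(\check x+r)\le f(x_0)+\delta+f(r)$. Therefore
\[
 f(x_0+v)\le f(x^*)+\delta+f(r)\le f(x_0)+2\delta+2f(r),
\]
and $f(v)\le2K(\delta+f(r))$. Add $f(r)$ and take the infimum over $x_0$.

(iii) This follows from $\norm{A(x^*-\check x)}_2\le\epsilon+\norm{e}_2$.
\end{proof}

The lemma contains Flinth's theorem, with the condition number removed from $\kappa_2$. Our task is to bound $K$ without knowing $\theta$. The margin enters only through the following observation.

\begin{lem}\label{lem:transfer}
If $x_0$ has margin $k$, then $f'(x_0;u)\le f'(x_0;u+v)$ for all $u\in\Sigma_k$ and $v\in\ker A$.
\end{lem}

\begin{proof}
For small $\lambda>0$, we have $f(x_0+\lambda u)\le f(x_0+\lambda(u+v))$. Subtract $f(x_0)$, divide by $\lambda$, and let $\lambda\downarrow0$.
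\end{proof}

\subsection{Arbitrary Norms.}

We first show that a margin forces $f$ to grow at comparable rates in opposite directions of the kernel. We use Dubins' theorem \cite{Dubins}: if $B$ is compact and convex and $V$ is an affine subspace of codimension at most $m$, then every extreme point of $B\cap V$ is a convex combination of at most $m+1$ extreme points of $B$. The other ingredient, averaging over sparse pieces, is familiar from restricted isometry arguments such as \cite{CZ}.

\begin{prop}\label{prop:reflection}
Let $1\le k\le m$, and let $x_0$ have margin $k$. Then for every $v\in\ker A$,
\[
 f'(x_0;-v)\le\frac{m+1-k}{k}\,\big(f(x_0+v)-f(x_0)\big).
\]
\end{prop}

\begin{proof}
Let $R=f(x_0+v)$. The set $Q=\set{y\in x_0+\ker A: f(y)\le R}$ is compact and convex, and it contains $x_0+v$. The convex function $y\mapsto f'(x_0;x_0-y)$ attains its maximum over $Q$ at an extreme point $y$. By Dubins' theorem,
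\[
 y=\sum_{j=1}^{m+1}c_ja_j,\qquad c_j\ge0,\qquad \sum_j c_j=R,
\]
where the $a_j$ are atoms. For a set $J$ of $k$ indices, put $y_J=\sum_{j\in J}c_ja_j$. Apply Lemma \ref{lem:transfer} to $-y_J\in\Sigma_k$ and $y-x_0\in\ker A$. Together with \eqref{eq:deriv}, it gives
\[
 f'(x_0;-y_J)\le f'(x_0;y-y_J-x_0)\le f(y-y_J)-f(x_0)\le\sum_{j\notin J}c_j-f(x_0).
\]
The average of $y_J$ over all $J$ is $\rho y$, where $\rho=k/(m+1)$. By sublinearity,
\[
 \rho f'(x_0;-y)\le(1-\rho)R-f(x_0).
\]
Since $f'(x_0;-y)=f'(x_0;x_0-y)-f(x_0)$, the choice of $y$ now yields
\[
 \rho f'(x_0;-v)\le\rho f'(x_0;x_0-y)\le(1-\rho)(R-f(x_0)).\qedhere
\]
\end{proof}

To use this, we need to measure how pointed the unit ball is at $x_0$.

\begin{defi}
Consider the seminorm $w_{x_0}(h)=\frac12\big(f'(x_0;h)+f'(x_0;-h)\big)$. Its null space $T(x_0)$ is the \emph{model subspace} at $x_0$. Let $\chi(x_0)$ be the least $\chi\ge0$ with
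\[
 \dist_f(h,T(x_0))\le\chi\,w_{x_0}(h)\qquad\text{for all }h\in\calH.
\]
\end{defi}

\begin{rem}
The number $\chi(x_0)$ does not involve $A$. It is always finite, since it compares two norms on $\calH/T(x_0)$. For a polyhedral norm it is bounded in $x_0$, because only finitely many functions $f'(x_0;\cdot)$ occur. For the norms of Section \ref{sec:block} it is at most $1$, by \eqref{eq:watson} below.
\end{rem}

\begin{theo}\label{th:general}
Let $f$ be any norm, let $1\le k\le m$, and let $\chi(x_0)\le\chi<\infty$ on $\calC$. Suppose that every $x_0\in\calC$ has margin $k$, and that all elements of $T(x_0)$ are minimal. Then
\[
 K(A,\calC)\le\chi\,\frac{m+1}{k},\qquad \sin\theta(A,\calC)\ge\frac{k}{\Gamma\chi(m+1)}.
\]
In particular, \eqref{eq:error} holds with $\chi(m+1)/k$ in place of $K$.
\end{theo}

\begin{proof}
Let $x_0\in\calC$ and $v\in\ker A$. Every $h\in T(x_0)$ is minimal, so $f(h)\le f(h-v)$, and hence $f(v)\le2f(h-v)$. Taking the infimum over $h$, and then using \eqref{eq:deriv} and Proposition \ref{prop:reflection}, we get
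\[
 f(v)\le\chi\big(f'(x_0;v)+f'(x_0;-v)\big)\le\chi\,\frac{m+1}{k}\big(f(x_0+v)-f(x_0)\big).
\]
The remaining claims follow from Lemma \ref{lem:reduction}.
\end{proof}

\subsection{Sparse, Group-Sparse and Low-Rank Signals.}\label{sec:block}

When each atom has many degrees of freedom, much more is true. We treat the classical models together. Let
\[
 \calH=(\R^{p\times q})^L,\qquad p\le q,\qquad n=Lp,
\]
with the Frobenius norm. We regard an element of $\calH$ as a block diagonal matrix with singular values $\sigma_1\ge\dots\ge\sigma_n$, and let $f=\sum_i\sigma_i$ be its nuclear norm. We call $f$ the \emph{block nuclear norm}. It is the $\ell_1$-norm for $p=q=1$, the group norm with groups of size $q$ for $p=1$, and the usual nuclear norm for $L=1$.

Here $\Sigma_s$ is the set of elements of total rank at most $s$, and we may take $\gamma_1=1$ and $\gamma_2=\sqrt n$. Singular value decompositions are taken block by block, and $v_{[s]}$ denotes the sum of the $s$ largest terms in such a decomposition of $v$.

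We need two classical facts. First, let the $j$th block of $x_0$ have the compact singular value decomposition $U_jD_jV_j^T$. Then \cite{Watson}
\begin{align}\label{eq:watson}
 f'(x_0;h)=\sprod{S,h}+f(h^\perp),
\end{align}
where $S_j=U_jV_j^T$ and $h_j^\perp=(I-U_jU_j^T)h_j(I-V_jV_j^T)$. Second, Mirsky's inequality \cite{Mirsky} states that $f(x-y)\ge\sum_i\abs{\sigma_i(x)-\sigma_i(y)}$. As in \cite{OMFH}, it implies
\begin{align}\label{eq:mirsky}
 f(x_0+v)-f(x_0)\ge g_s(v):=\sum_{i>s}\sigma_i(v)-\sum_{i\le s}\sigma_i(v)\qquad(x_0\in\Sigma_s),
\end{align}
with equality for $x_0=-v_{[s]}$. Hence all elements of $\Sigma_s$ are minimal if and only if $g_s\ge0$ on $\ker A$. They are all unique solutions if and only if $g_s>0$ on $\ker A\setminus\set0$. In that case,
\begin{align}\label{eq:Kg}
 K(A,\Sigma_s)=\sup_{0\ne v\in\ker A}f(v)/g_s(v).
\end{align}

\begin{theo}\label{th:main}
Let $f$ be the block nuclear norm, and let $s,k\ge1$ with $s+k\le n$. Suppose that all elements of $\Sigma_{s+k}$ are minimal for $A:\calH\to\R^m$. Then
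\[
 K(A,\Sigma_s)\le\frac{5m}{kq},\qquad \sin\theta(A,\Sigma_s)\ge\frac{kq}{5m\sqrt n}.
\]
For all $\check x$, $e$ and $\epsilon\ge0$, every solution $x^*$ of $(\calP_f^\epsilon)$ with $b=A\check x+e$ satisfies
\[
 \norm{x^*-\check x}\le f(x^*-\check x)\le\frac{10m}{kq}\dist_f(\check x,\Sigma_s)+\frac{11m}{kq}\,\frac{\sqrt n\,(\epsilon+\norm{e}_2)}{\sigma_{\min}(A)}.
\]
\end{theo}

Comparing $g_s(v)$ with $g_{s+k}(v)$ for a single vector $v$ gives only $K\le n/k$, since the tail of $v$ may be spread over many small singular values. The idea is to move $v$ within the kernel. We add $k$ large rank-one terms, and cancel their measurements by slightly turning all the singular vectors of the tail. The gain is linear and the cost is quadratic. A trace estimate shows that many rank-one terms are cheap to cancel. The next lemma lets us choose them with orthogonal rows and columns. It is a standard consequence of the integrality of flows, and we recall its proof in Appendix \ref{app}.

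\begin{lem}\label{lem:matching}
Let $\xi$ be a nonnegative function on the edges of a finite bipartite graph. Suppose that its sum over the edges at any vertex is at most $1$, and that its total sum is at most an integer $k$. Then $\xi$ is a convex combination of indicator functions of matchings with at most $k$ edges.
\end{lem}

The main step only needs a margin at one signal.

\begin{prop}\label{prop:key}
Let $k\ge1$ and $kq\le m$. Let $x_0$ have margin $k$, and let $r_j$ be the rank of its $j$th block. Then for every $v\in\ker A$,
\[
 f'(x_0;v)\ge\frac{k}{2m}\sum_{j=1}^L(q-r_j)\,\Vert v_j^\perp\Vert_*,
\]
where $\norm{\cdot}_*$ is the nuclear norm of a block.
\end{prop}

\begin{proof}
Put $g=f'(x_0;v)$. Then $g\ge0$, since $x_0$ is minimal. Take a singular value decomposition $v^\perp=\sum_i\mu_ia_ib_i^T$ with all $\mu_i>0$, and let $j(i)$ be the block of the $i$th term. In each block $j$, choose an orthonormal basis of the orthogonal complement of the range of $V_j$. It has $q-r_j$ elements. Denote the vectors of all these bases by $z_l$.

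Let $E$ be the set of pairs $(i,l)$ that belong to the same block. It is the edge set of a bipartite graph. The vertex $i$ has degree $q-r_{j(i)}$, and each vertex $l$ has degree at most $p\le q$. Define
\[
 \Phi:\R^E\to\calH,\qquad \Phi y=\sum_{(i,l)\in E}\sqrt{\mu_i}\,y_{il}\,a_iz_l^T .
\]
Then $(\Phi y)^\perp=\Phi y$ and $\sprod{S,\Phi y}=0$.

\emph{Step 1: A quadratic upper bound.} Write $y_i=\sum_ly_{il}z_l$. We use the triangle inequality and the bound $\norm{z}_2\le(\norm{z}_2^2+\mu^2)/(2\mu)$, which also underlies reweighted least squares methods \cite{DDFG}. They give
\[
 f(v^\perp+\Phi y)\le\sum_i\norm{\mu_ib_i+\sqrt{\mu_i}\,y_i}_2\le\sum_i\Big(\mu_i+\sqrt{\mu_i}\sprod{b_i,y_i}+\tfrac12\norm{y_i}_2^2\Big).
\]
By \eqref{eq:watson}, there is therefore a linear functional $\psi$ with
\begin{align}\label{eq:quadratic}
 f'(x_0;v+\Phi y)\le g+\psi(y)+\tfrac12\norm{y}_2^2\qquad(y\in\R^E).
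\end{align}

\emph{Step 2: One inequality for each matching.} Let $P$ be the orthogonal projection of $\R^E$ onto the orthogonal complement of $\ker(A\Phi)$. Its rank is at most $m$, so its diagonal entries $\ell_{il}$ satisfy
\begin{align}\label{eq:trace}
 0\le\ell_{il}\le1,\qquad\sum_{(i,l)\in E}\ell_{il}\le m.
\end{align}
Let $M\subseteq E$ be a matching with at most $k$ edges, and choose $\beta_{il}\ge0$ for $(i,l)\in M$. Let $y$ vanish outside $M$, and let $y_{il}=\pm\beta_{il}$ on $M$, with independent uniform signs.

Because $M$ is a matching, the vectors $a_i$ occurring in $\Phi y$ are orthonormal, and so are the vectors $z_l$. Thus $\Phi y\in\Sigma_k$ and $f(\Phi y)=\sum_M\sqrt{\mu_i}\beta_{il}$. Moreover, $v+\Phi(Py-y)\in\ker A$. Lemma \ref{lem:transfer} and \eqref{eq:quadratic} give
\[
 \sum_{M}\sqrt{\mu_i}\,\beta_{il}=f'(x_0;\Phi y)\le f'(x_0;v+\Phi Py)\le g+\psi(Py)+\tfrac12\norm{Py}_2^2 .
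\]
The expectation of $\psi(Py)$ is zero, and that of $\norm{Py}_2^2=\sprod{Py,y}$ is $\sum_M\ell_{il}\beta_{il}^2$. Hence
\[
 \sum_{M}\Big(\sqrt{\mu_i}\,\beta_{il}-\tfrac12\ell_{il}\beta_{il}^2\Big)\le g.
\]
Taking a single edge and letting $\beta_{il}\to\infty$ shows that every $\ell_{il}$ is positive. We may therefore choose $\beta_{il}=\sqrt{\mu_i}/\ell_{il}$, and obtain
\begin{align}\label{eq:match}
 \sum_{(i,l)\in M}\frac{\mu_i}{\ell_{il}}\le2g .
\end{align}

\emph{Step 3: Averaging.} Put $\xi_{il}=k\ell_{il}/m$. By \eqref{eq:trace}, the sum of $\xi$ at any vertex is at most $kq/m\le1$, and its total sum is at most $k$. By Lemma \ref{lem:matching}, a convex combination of the inequalities \eqref{eq:match} reads
\[
 2g\ge\sum_{(i,l)\in E}\xi_{il}\,\frac{\mu_i}{\ell_{il}}=\frac km\sum_i\mu_i\,(q-r_{j(i)}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The elements of $\calH$ supported on $s+k$ fixed rows form a subspace of dimension $(s+k)q$ that is contained in $\Sigma_{s+k}$. A nonzero minimal vector cannot lie in $\ker A$. Hence
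\begin{align}\label{eq:dimension}
 m\ge(s+k)q.
\end{align}
Let $0\ne v\in\ker A$ have singular values $\sigma_i$, the $i$th of which comes from block $j(i)$. Put $g=g_s(v)$ and $\tau=\sum_{i>s}\sigma_i$. The inequality $g_{s+k}(v)\ge0$ means that
\begin{align}\label{eq:nextk}
 \sigma_{s+1}+\dots+\sigma_{s+k}\le g/2 .
\end{align}
The vector $x_0=-v_{[s]}$ has margin $k$. For this $x_0$, we have $v^\perp=v-v_{[s]}$, $f'(x_0;v)=g$ and $\sum_jr_j\le s$. Proposition \ref{prop:key} gives
\begin{align}\label{eq:almost}
 \frac{kq}{m}\,\tau\le2g+\sum_{i>s}\omega_i\sigma_i,\qquad\text{where }\omega_i=\frac{k\,r_{j(i)}}{m}.
\end{align}
By \eqref{eq:dimension}, each $\omega_i$ lies in $[0,1]$. Each block contributes at most $p$ indices, so $\sum_{i>s}\omega_i\le kps/m\le k$. The last sum in \eqref{eq:almost} is therefore at most the left side of \eqref{eq:nextk}. Consequently $kq\tau/m\le5g/2$. Since $g\ge0$,
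\[
 f(v)=2\tau-g\le2\tau\le\frac{5m}{kq}\,g.
\]
By \eqref{eq:mirsky}, this proves the bound on $K$. The other claims follow from Lemma \ref{lem:reduction} and $m\ge kq$.
\end{proof}

For low-rank matrices, $O(sq)$ suitable measurements suffice for exact recovery at rank $2s$ \cite{CP}, and this order is optimal by \eqref{eq:dimension}. The theorem shows that \emph{every} map which achieves it is uniformly stable.

\begin{cor}\label{cor:matrix}
Let $2s\le p\le q$ and $m\le Csq$. Suppose that nuclear norm minimization with $A:\R^{p\times q}\to\R^m$ recovers every matrix of rank at most $2s$. Then $K(A,\Sigma_s)\le5C$. If, in addition, $A$ is normalized by $AA^*=(pq/m)I$, then every solution of $(\calP_f^\epsilon)$ with $b=A\check x+e$ satisfies
\[
 \norm{x^*-\check x}_*\le10C\sum_{i>s}\sigma_i(\check x)+11C^{3/2}\sqrt s\,(\epsilon+\norm{e}_2).
\]
\end{cor}

\begin{proof}
Take $L=1$ and $k=s$ in Theorem \ref{th:main}. Under the normalization, $\sqrt n/\sigma_{\min}(A)=\sqrt{m/q}\le\sqrt{Cs}$.
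\end{proof}

This estimate has the same form as the nuclear norm error bound usually derived from restricted isometry or a robust null space property \cite{KKRT}.

\section{Can the Bounds Be Improved?}

We now show that the margin cannot be omitted, and that our bounds on $K$ have the right order.

\subsection{The Margin and the Factor $\chi$ Are Both Needed.}

\begin{example}\label{ex:nomargin}
Let $f$ be the $\ell_1$-norm on $\R^{2s+1}$, let $m=2s$, and let $\ker A$ be spanned by $v=(1,\dots,1,\eta)$, where $0<\eta<1$. Since $g_s(v)=\eta>0$, every $s$-sparse vector is recovered uniquely. Let $\check x$ retain the first $s$ entries and the last entry of $v$. Then
\[
 f(\check x-cv)=(s+\eta)\abs{1-c}+s\abs c,
\]
so the solution of $(\calP_f)$ for $b=A\check x$ is $\check x-v$. The error exceeds $1$, whereas $\dist_f(\check x,\Sigma_s)=\eta$. Without a margin, no bound on $\kappa_2$ is thus possible, even in fixed dimensions.
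\end{example}

\begin{example}\label{ex:chi}
Let $\chi\ge1$ and $m\ge2k$. On $\R\times\R^m$, consider the norm
\[
 f(\zeta,y)=\max\set{\norm{y}_1,\ \abs\zeta+\norm{y}_1/\chi}.
\]
The $y$-part of an atom is $1$-sparse, since any other $y$ is a proper convex combination of vectors with the same $\ell_1$-norm. Near $x_0=(1,0)$, we have $f(\zeta,y)=\zeta+\norm{y}_1/\chi$. Hence $T(x_0)=\R x_0$ and $w_{x_0}(\zeta,y)=\norm{y}_1/\chi$. As $\dist_f((\zeta,y),T(x_0))=\norm{y}_1$, we get $\chi(x_0)=\chi$.

Let $\ker A$ be spanned by $v=(-(m-2k)/\chi,1,\dots,1)$. At a point near $x_0$ with $k$-sparse $y$-part, the derivatives of $f$ in the directions $\pm v$ are at least $-(m-2k)/\chi+(m-2k)/\chi=0$. Such points are therefore minimal. So $x_0$ has margin $k$, and all its multiples are minimal. Since $f'(x_0;v)=2k/\chi$ and $f(v)\ge m$,
\[
 K(A,\set{x_0})\ge\frac{\chi m}{2k}.
\]
The bound on $K$ in Theorem \ref{th:general} is thus optimal in $\chi$, $m$ and $k$ simultaneously, up to the factor $2(m+1)/m$.
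\end{example}

\subsection{The Order $m/(kq)$ Is Optimal.}

The next result applies as soon as $m$ exceeds a fixed multiple of the number of measurements needed for exact recovery. Its lower bound holds for the actual output of the program, and even with the error measured in the smaller Hilbert norm.

\begin{theo}\label{th:lower}
Let $f$ be the block nuclear norm, let $s,k\ge1$, and let $t=s+k\le n$. Let $m_0$ be the least number of linear measurements from which $(\calP_f)$ can recover all of $\Sigma_t$ uniquely. If $16m_0\le m<\dim\calH$, there is a map $A:\calH\to\R^m$ with orthonormal rows that recovers all of $\Sigma_t$ uniquely and satisfies
\[
 \frac{m}{15kq}\le K(A,\Sigma_s)\le\frac{5m}{kq}.
\]
Moreover, there is $\check x\notin\Sigma_s$ for which $(\calP_f)$ with $b=A\check x$ has a unique solution $x^*$, and
\[
 \norm{x^*-\check x}\ge\frac{m}{20kq}\dist_f(\check x,\Sigma_s).
\]
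\end{theo}

\begin{proof}
Put $N=\lfloor m/(4q)\rfloor$. By \eqref{eq:dimension}, $m_0\ge tq$. Together with $m<nq$, this gives $4t\le N\le n$ and $N\ge m/(5q)$. Choose $N$ of the $n$ positions on the diagonals of the blocks. Let $v_0$ have the entries
\[
 N-2t,\ 1,\ \dots,\ 1
\]
at these positions, and zeros elsewhere. Then
\[
 f(v_0)=2N-2t-1,\qquad g_t(v_0)=1,\qquad g_s(v_0)=2k+1.
\]

Let $\calH'$ consist of the elements that vanish on all rows and columns through the chosen positions. Its codimension is at most $2Nq\le m/2$. Let $A_0$ recover $\Sigma_t$ uniquely with $m_0$ measurements. Then $\calH'\cap\ker A_0$ has codimension at most $m$ in $\calH$, so it contains a subspace $V$ of codimension $m+1$ in $\calH$. Choose $A$ with orthonormal rows and
\[
 \ker A=\R v_0\oplus V.
\]
For $v\in V$, the elements $v_0$ and $v$ occupy disjoint rows and columns. Hence $f(cv_0+v)=f(cv_0)+f(v)$. The sum of the $t$ largest singular values is subadditive, so
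\[
 g_t(cv_0+v)\ge\abs c+g_t(v).
\]
The right side is positive unless $c=0$ and $v=0$, because $V\subseteq\ker A_0$. Thus $A$ recovers $\Sigma_t$ uniquely. The upper bound on $K$ is Theorem \ref{th:main}, and \eqref{eq:Kg} gives
\[
 K(A,\Sigma_s)\ge\frac{2N-2t-1}{2k+1}\ge\frac N{3k}\ge\frac m{15kq}.
\]

Finally, let $\check x$ retain the first $t+1$ of the listed entries of $v_0$. Then $\check x\notin\Sigma_s$ and $\dist_f(\check x,\Sigma_s)\le k+1\le2k$. For $v\in V$,
\[
 f(\check x-cv_0+v)=(N-t)\abs{1-c}+(N-t-1)\abs c+f(v).
\]
The only minimizer is $c=1$, $v=0$. Hence $x^*=\check x-v_0$, and $\norm{x^*-\check x}\ge N-2t\ge N/2\ge m/(10q)$.
\end{proof}

\begin{rem}
(i) The second coefficient in \eqref{eq:error} also has the optimal order. In the example above, let $x_0$ retain the first $s$ entries of $v_0$, and regard $b$ as a noisy measurement of $x_0$. Then $\norm{A(x^*-x_0)}_A\le f(\check x-x_0)\le2k$, while $\norm{x^*-x_0}\ge N-2t\ge m/(10q)$.

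(ii) Decreasing each of the last $N-s$ entries of $v_0$ by $(2k+1)/(N-s)$ produces an element of $\calD(f,-x_0)$. Therefore
\[
 \sin\theta(A,\Sigma_s)\le\frac{2k+1}{(N-2t)\sqrt{N-s}}=O\Big(\frac{kq}{m}\sqrt{\frac qm}\Big).
\]
The angle in Theorem \ref{th:main} thus has the optimal order when, in addition, $m$ is proportional to $\dim\calH=nq$. We do not determine the worst angle for smaller $m$.
\end{rem}

\subsection{What Is the Exact Constant for $\ell_1$-Minimization?}

\begin{prop}\label{prop:l1}
Let $f$ be the $\ell_1$-norm on $\R^d$, let $s,k\ge1$, and let $t=s+k\le d$. If all $t$-sparse vectors are minimal, then
\[
 K(A,\Sigma_s)\le\frac{m+1-t}{k}.
\]
For each $m\ge2t-1$, equality holds for some such $A$ with $d=m+1$. For this $A$, the coefficient $2K$ in \eqref{eq:error} is attained.
\end{prop}

\begin{proof}
The convex function $v\mapsto\sum_{i\le s}\sigma_i(v)$ attains its maximum over $\set{v\in\ker A:\norm{v}_1\le1}$ at an extreme point $v$. This point has norm $1$, and it minimizes $g_s$ among the kernel vectors of norm $1$. By Dubins' theorem, it has at most $m+1$ nonzero entries.

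Put $g=g_s(v)$. After the $s$ largest entries are removed, at most $m+1-s$ remain, and their moduli add up to $(1+g)/2$. By \eqref{eq:dimension}, $m+1-s>k$. Hence \eqref{eq:nextk} gives
\[
 \frac{k}{m+1-s}\cdot\frac{1+g}{2}\le\frac g2 .
\]
Thus $g\ge k/(m+1-t)$, and the bound follows from \eqref{eq:Kg}.

For equality, let $\ker A$ be spanned by $v=(m+2-2t,1,\dots,1)\in\R^{m+1}$. Then $g_t(v)=0$, $g_s(v)=2k$ and $\norm{v}_1=2(m+1-t)$. For $\check x=v_{[t]}$, the vector $x^*=\check x-v$ has the same norm as $\check x$, so it solves $(\calP_f)$. Since $\dist_f(\check x,\Sigma_s)=k$, equality holds in \eqref{eq:error}.
\end{proof}

Exact recovery of all $2s$-sparse vectors in $\R^d$ is possible with $m$ of order $s\log(d/s)$, and this order is optimal \cite{FR}. Let $m$ be a sufficiently large fixed multiple of it, with $d/s$ large. By Theorems \ref{th:main} and \ref{th:lower}, the worst stability constant on $\Sigma_s$ is then of order exactly $\log(d/s)$. For low-rank matrices, Corollary \ref{cor:matrix} shows that the corresponding constant stays bounded.

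\begin{thebibliography}{99}
\bibitem{CCW} J. Cahill, X. Chen and R. Wang. The gap between the null space property and the restricted isometry property. arXiv:1506.03040.
\bibitem{CZ} T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. arXiv:1306.1154.
\bibitem{CP} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{CG} L. Chen and Y. Gu. On the null space constant for $\ell_p$ minimization. arXiv:1503.00426.
\bibitem{CWW} X. Chen, H. Wang and R. Wang. A null space analysis of the $\ell_1$-synthesis method in dictionary-based compressed sensing. arXiv:1306.6399.
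\bibitem{DDFG} I. Daubechies, R. DeVore, M. Fornasier and C. S. G\"unt\"urk. Iteratively reweighted least squares minimization for sparse recovery. \emph{Comm. Pure Appl. Math.} 63, 2010.
\bibitem{Dubins} L. E. Dubins. On extreme points of convex sets. \emph{J. Math. Anal. Appl.} 5, 1962.
\bibitem{FNT} J. Fadili, T. T. A. Nghia and T. T. T. Tran. Sharp, strong and unique minimizers for low complexity robust recovery. arXiv:2111.05444.
\bibitem{Flinth} A. Flinth. A geometrical stability condition for compressed sensing. \emph{Linear Algebra Appl.}, 2016. Numbering as in arXiv:1510.08241.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GHS} M. Grasmair, M. Haltmeier and O. Scherzer. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. \emph{Comm. Pure Appl. Math.} 64, 2011.
\bibitem{KKRT} M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege. Stable low-rank matrix recovery via null space properties. arXiv:1507.07184.
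\bibitem{LJG} J. Liu, J. Jin and Y. Gu. Robustness of sparse recovery via $F$-minimization: a topological viewpoint. arXiv:1301.0093.
\bibitem{Mirsky} L. Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.} 11, 1960.
\bibitem{NPV} T. T. A. Nghia, H. N. Pham and N. V. Vo. Stable recovery of regularized linear inverse problems. arXiv:2412.11313.
\bibitem{NPVV} T. T. A. Nghia, H. N. Pham, N. V. Vo and K. V. H. Vu. Isolated calmness of regularized linear inverse problems. arXiv:2609.06238.
\bibitem{OMFH} S. Oymak, K. Mohan, M. Fazel and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. \emph{Proc. IEEE ISIT}, 2011.
\bibitem{RBA} V. Roulet, N. Boumal and A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. \emph{Inf. Inference} 9, 2020.
\bibitem{Schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
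\bibitem{Watson} G. A. Watson. Characterization of the subdifferential of some matrix norms. \emph{Linear Algebra Appl.} 170, 1992.
\bibitem{Woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.} 10, 2010.
\bibitem{XH} W. Xu and B. Hassibi. Precise stability phase transitions for $\ell_1$ minimization: a unified geometric framework. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{XT} W. Xu and A. Tang. On the scaling law for compressive sensing and its applications. arXiv:1010.2236.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:matching}}\label{app}

Direct all edges from the first vertex class to the second. Add a vertex $o$ with an arc to each vertex of the first class, and a vertex $o'$ with an arc from each vertex of the second class. Give all arcs so far capacity $1$, and add an arc from $o'$ to $o$ of capacity $k$. The hypotheses say that $\xi$ extends to a nonnegative circulation that respects these capacities.

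The incidence matrix of a directed graph is totally unimodular, so the polytope of such circulations has integral vertices \cite[Chapter 19]{Schrijver}. The extension of $\xi$ is a convex combination of these vertices. On the original edges, each of them is the indicator function of a matching with at most $k$ edges. \qed

\end{document}
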